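\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Dreal}{\cD_{\mathrm{real}}}
\newcommand{\Dsim}{\cD_{\mathrm{sim}}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Hint}{\mathsf{HintPRF}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\KeyGen}{\mathsf{KeyGen}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
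\newcommand{\Com}{\mathsf{Com}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\SimGen}{\mathsf{SimGen}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\msk}{\mathsf{msk}}
\newcommand{\crs}{\mathsf{crs}}
\newcommand{\com}{\mathsf{com}}
\newcommand{\params}{\mathsf{params}}

\title{A Short Proof that Private PAC Learning\\ May be Harder than Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun, Cohen and Desai (ALT 2024) proved, under cryptographic assumptions, that some concept class has a polynomial-time online learner with a polynomial mistake bound but no polynomial-time differentially private PAC learner. We give a short proof of their theorem, with the same assumptions and the same accuracy and privacy parameters. Our concepts are pseudorandom functions, and each example carries a key that decrypts the labels of the other examples. The online learner stores one key and makes at most \emph{one} mistake. The lower bound is a telescoping sum with one term per training example. The proof uses single-input functional encryption directly, and needs no leakage function, group privacy or privacy amplification.
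\end{abstract}

\tableofcontents

\section{Introduction}

Differential privacy~\citep{DMNS06} limits how much the output of an algorithm may depend on any one input record. \citet{KLNRS11} imposed this requirement on PAC learners and asked what can still be learned. For unbounded algorithms, the answer turns out to involve online learning. A binary class is privately learnable exactly when it has a finite mistake bound~\citep{ABLMM22}, and a number of samples polynomial in that bound suffices~\citep{GGKM21}. The conversions behind these results are computationally expensive.

\begin{question}\label{q:main}
Does every class with an efficient online learner have an efficient private PAC learner?
\end{question}

\citet{BZ16} used order-revealing encryption to show that an efficient \emph{PAC} learner is not enough. \citet{Bun20} refuted the converse implication, from private to online learning, assuming one-way functions. Question~\ref{q:main} itself was answered by \citet{BCD24}.

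\begin{theorem}[Informal; \citealp{BCD24}]\label{thm:informal}
Assume functional encryption for circuits, perfectly sound non-interactive zero-knowledge proofs, and a circuit lower bound for exponential time. Then the answer to Question~\ref{q:main} is no.
\end{theorem}

We give a simpler proof of this theorem, whose formal statement is Theorem~\ref{thm:main} in Section~\ref{sec:crypto}. The new proof also gives a little more. The mistake bound drops from a polynomial to $1$, and the circuit lower bound can be removed (Remark~\ref{rem:drop}).

\subsection{Techniques}

The proof of \citet{BCD24}, the only earlier one we know of, encrypts the inputs of a threshold function. Using three-input functional encryption, it leaks comparisons between the rounded logarithms of distances between plaintexts. The leakage has to be large enough for binary search and small enough for a lower bound. That bound requires an analysis of the spacings of $n$ random points, the removal of $O(\log^2 n)$ examples by group privacy, and a subsampling step to reach $\eps=1$.

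These steps are the price of supporting binary search, so we use a class that requires no search. An example has a \emph{tag} $u\in[N]=\{1,\dots,N\}$, and its label $y$ is a pseudorandom function of $u$. The example also contains an encryption of the pair $(u,Ny)$ and a functional key for the predicate
\begin{equation}\label{eq:g}
g_u(v,t)=\begin{cases}1&\text{if } u\ne v \text{ and } u\le t,\\ 0&\text{otherwise,}\end{cases}
\qquad v\in[N],\quad t\in\{0,\dots,N\}.
\end{equation}
For $u\neq v$ we have $g_u(v,Ny)=y$. The key in one example therefore reveals the label of every example with a different tag, which makes online learning immediate. A zero-knowledge proof in each example lets the learner recognize malformed inputs.

For the lower bound, we simulate the proofs. An efficient learner cannot notice this, and we are then free to run its hypothesis on an example with tag $v$ that encrypts $(v,t)$ for any $t$. The key inside that example outputs $0$ regardless of $t$. An accurate hypothesis must change its behavior as $t$ moves from $0$ to $N$. We cut this range into $n$ steps, each passing one training tag. If the example with that tag is withheld, no remaining key detects the step, so the change is negligible. By privacy, the expected change with the example present is at most about $\delta$. The total expected change is thus at most about $n\delta=1/4$, whereas accuracy requires about $3/8$.

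\paragraph{Sources of the ideas.}
Tracing a decoder by moving an encrypted threshold is the private linear broadcast method of \citet{BSW06}. \citet{DNRRV09} connected tracing to the hardness of private query release, and \citet{KMUW18} used functional encryption for comparisons for that purpose. Three devices come from \citet{BZ16}, and \citet{BCD24} use them too: putting public parameters in the examples, certifying examples by a commitment and a proof, and testing a hypothesis on two ciphertexts to obtain a squared gap. Keys that work at all points but one are familiar from punctured pseudorandom functions~\citep[see][]{SW14}. What we add is the pairing, inside each example, of a ciphertext with a traceable key that is useless on it.

A related phenomenon appears in the work of \citet{MSY26}. They give a \emph{partial} class, defined by cliques in a random graph, in which one labeled example determines all other labels and yet private learning is impossible. Their lower bound is information-theoretic, which cannot happen for the total binary classes considered here.

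\section{Preliminaries}

All asymptotics refer to a security parameter $\lambda$, and $N=2^\lambda$. \emph{Efficient} means probabilistic time $\poly(\lambda)$, and \emph{negligible} means $\lambda^{-\omega(1)}$. A concept class $\cF$ consists, for each $\lambda$, of functions $f:\{0,1\}^d\to\{0,1\}$. In our class, $\lambda\le d\le\poly(\lambda)$ and concepts have descriptions of size $\poly(\lambda)$, so this notion of efficiency agrees with the usual one for learners.

\subsection{PAC Learning}

\begin{definition}[\citealp{Valiant84}]
A learner $L$ maps $n$ labeled examples to a Boolean circuit $h$, which need not belong to $\cF$. It is \emph{$(\alpha,\beta)$-accurate} if the following holds for every $f\in\cF$ and every distribution of $x\in\{0,1\}^d$. Given $n$ independent examples $(x,f(x))$, with probability at least $1-\beta$ it outputs $h$ with $\Pr_x[h(x)\ne f(x)]\le\alpha$.
\end{definition}

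For a distribution $\cD$ on labeled examples, it is convenient to measure accuracy by the correlation
\[
\corr(h,\cD)=\E_{(x,y)\sim\cD}\big[(-1)^{h(x)+y}\big]=1-2\Pr_{(x,y)\sim\cD}[h(x)\ne y].
\]

\subsection{Differential Privacy}

\begin{definition}[\citealp{DMNS06,DKMMN06}]
A learner $L$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[L(S)\in T]\le e^\eps\Pr[L(S')\in T]+\delta$ for every set $T$ of hypotheses and all datasets $S,S'$ that differ in one entry.
\end{definition}

Let $\varphi$ be any function from hypotheses to $[0,1]$. Taking $T=\{h:\varphi(h)>s\}$ and integrating over $s\in[0,1]$ gives
\begin{equation}\label{eq:dp}
\E\,\varphi(L(S))\le e^\eps\,\E\,\varphi(L(S'))+\delta.
\end{equation}

\subsection{Online Learning}

In the model of \citet{Littlestone88}, an adversary fixes $f\in\cF$ and presents arbitrary strings $x\in\{0,1\}^d$ one at a time. The learner predicts each value $f(x)$ and is then told it. The \emph{mistake bound} is the largest possible number of wrong predictions. The learner is efficient if each round takes polynomial time. The adversary is computationally unbounded.

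\section{The Concept Class}

\subsection{Cryptographic Tools}\label{sec:tools}

We use four standard primitives. Section~\ref{sec:crypto} obtains them from the assumptions of Theorem~\ref{thm:informal}.

\begin{itemize}
\item \textbf{Private-key functional encryption.} The algorithm $\Setup(1^\lambda)$ outputs a master key $\msk$. For a circuit $g$ and a message $m$, we generate a key $k\gets\KeyGen(\msk,g)$ and a ciphertext $c\gets\Enc(\msk,m)$. \emph{Perfect correctness} says that the deterministic algorithm $\Dec(k,c)$ always returns $g(m)$.

We need only \emph{static security}. An efficient adversary submits, all at once, polynomially many circuits and two equally long lists of messages $(m_j)$ and $(m'_j)$, such that $g(m_j)=g(m'_j)$ for every submitted $g$ and every $j$. It receives keys for the circuits and encryptions of one of the lists. Its advantage in telling which list was encrypted is negligible.

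\item \textbf{A pseudorandom function} $F_K:[N]\to\{0,1\}$. For random $K$, efficient algorithms with oracle access cannot distinguish $F_K$ from a random function.

\item \textbf{A non-interactive commitment} $\Com$. It is \emph{perfectly binding}: no string is a commitment to two different messages. It is \emph{hiding}: commitments to messages of equal length are computationally indistinguishable.

\item \textbf{Non-interactive zero-knowledge proofs for $\mathsf{NP}$.} Proofs are checked deterministically against a reference string $\crs\gets\Gen(1^\lambda)$. Honest proofs are accepted except with negligible probability. \emph{Perfect soundness} says that for every such $\crs$, no false statement has an accepted proof.

\emph{Zero knowledge} provides efficient algorithms $\SimGen$ and $\Sim$. An efficient adversary sees $\crs$ and requests proofs of true statements, supplying the witnesses. It cannot distinguish the honest system from one in which $(\crs,\tau)\gets\SimGen(1^\lambda)$ and each statement $\Phi$ is answered by $\Sim(\tau,\Phi)$.
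\end{itemize}

\subsection{Pseudorandom Functions with Hints}\label{sec:class}

To generate a concept, sample $\msk$, $K$ and $\crs$, let $\com\gets\Com(\msk,K)$, and put $\params=(\crs,\com)$. With $g_u$ as in~\eqref{eq:g}, let $\Phi(\com,u,k,c)$ be the following $\mathsf{NP}$ statement:
\begin{quote}
For some $\msk'$, $K'$ and some choice of coins, $\com=\Com(\msk',K')$,
\[
k=\KeyGen(\msk',g_u),\quad\text{and}\quad c=\Enc\big(\msk',(u,\,N\cdot F_{K'}(u))\big).
\]
\end{quote}
A string is \emph{valid for $\params$} if it has the form $x=(\params,u,k,c,\pi)$, where $u\in[N]$ and $\pi$ is a proof of $\Phi(\com,u,k,c)$ that is accepted under $\crs$. Validity can be tested efficiently given $\params$. We pad the fields to fixed lengths, with total $d=\poly(\lambda)$, and define for every $x\in\{0,1\}^d$
\[
f_{\params,K}(x)=\begin{cases}F_K(u)&\text{if $x=(\params,u,k,c,\pi)$ is valid for $\params$,}\\ 0&\text{otherwise.}\end{cases}
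\]
The class $\Hint$ consists of all concepts that can be generated in this way. Each can be evaluated in polynomial time from its description $(\params,K)$.

\section{Efficient Online Learner}\label{sec:online}

The learner waits for one positive example and keeps its key.

\begin{algorithm}[ht]
\caption{Online learner for $\Hint$}\label{alg:online}
\begin{enumerate}
\item Predict $0$ until the first mistake. Store the example $(\params,u^*,k^*,c^*,\pi^*)$\\ on which it occurs.
\item From then on, predict $0$ on strings that are not valid for $\params$. On a valid\\ string $(\params,u,k,c,\pi)$, predict $1$ if $u=u^*$, and $\Dec(k^*,c)$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:online}
Algorithm~\ref{alg:online} is an efficient online learner for $\Hint$ with mistake bound $1$.
\end{theorem}

\begin{proof}
Each round takes at most one verification and one decryption. The stored example is positive, so it contains the target's $\params$, it is valid, and $F_K(u^*)=1$. Hence later predictions are right on invalid strings and on valid strings with tag $u^*$.

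Consider a valid string with tag $u\ne u^*$ and ciphertext $c$. By perfect soundness, its statement and that of the stored example are true. By perfect binding, both hold with the target's own $(\msk,K)$. So $k^*$ is a key for $g_{u^*}$ and $c$ is an encryption of $(u,N\cdot F_K(u))$, both under $\msk$. Since $1\le u^*\le N$, perfect correctness gives
\[
\Dec(k^*,c)=g_{u^*}\big(u,N\cdot F_K(u)\big)=F_K(u).\qedhere
\]
\end{proof}

\section{Hardness of Privately PAC Learning \texorpdfstring{$\Hint$}{HintPRF}}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix constants $\alpha<1/2$, $\beta<1$ and $\eps\ge0$. If $\Hint$ has an efficient, $(\alpha,\beta)$-accurate, $(\eps,\delta)$-differentially private learner $L$ using $n$ examples, then
\[
n\delta\ge(1-\beta)(1-2\alpha)-o(1).
\]
\end{theorem}

Fix such an $L$. Since it is efficient, $n\le\poly(\lambda)$. We run it on two distributions of labeled examples, each determined by a random setup that is performed once.

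\begin{itemize}
\item \textbf{Real.} The setup generates a concept $f$ as in Section~\ref{sec:class}. To draw from $\Dreal$, choose $u\in[N]$ uniformly, generate $k$, $c$ and $\pi$ honestly, and output $x=(\params,u,k,c,\pi)$ with label $f(x)$.

\item \textbf{Simulated.} The setup samples $\msk$, $(\crs,\tau)\gets\SimGen(1^\lambda)$ and $\com\gets\Com(0\cdots0)$, and puts $\params=(\crs,\com)$. For a tag $u$, a key $k$ and $t\in\{0,\dots,N\}$, let $X(u,k,t)$ be the random string $(\params,u,k,c,\pi)$ with
\[
c\gets\Enc(\msk,(u,t)),\qquad \pi\gets\Sim(\tau,\Phi(\com,u,k,c)).
\]
To draw from $\Dsim$, choose $u\in[N]$ and $y\in\{0,1\}$ uniformly, let $k\gets\KeyGen(\msk,g_u)$, and output $X(u,k,Ny)$ with label $y$.
\end{itemize}
Here $\Sim$ may be run on false statements. We assume nothing about its output in that case.

\paragraph{What accuracy implies.} The learner's guarantee carries over to the simulation.

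\begin{lemma}\label{lem:acc}
Over the simulated setup, $S\sim\Dsim^n$ and $h\gets L(S)$, we have
\[
\E\,|\corr(h,\Dsim)|\ge(1-\beta)(1-2\alpha)-o(1).
\]
\end{lemma}

\begin{proof}
We first check that $n+\lambda$ draws from $\Dreal$ are computationally indistinguishable from $n+\lambda$ draws from $\Dsim$. Start with the real draws, whose labels equal $F_K(u)$ except with negligible probability, and make three changes.
\begin{enumerate}
\item Simulate $\crs$ and the proofs. All the statements are true, so zero knowledge applies.
\item Replace $\com$ by a commitment to zeros. Its coins are no longer used elsewhere, so hiding applies.
\item Replace $F_K$ by a random function. The key $K$ is now used only to evaluate $F_K$, so pseudorandomness applies.
\end{enumerate}
The result coincides with the simulated draws unless two tags collide, which has probability at most $(n+\lambda)^2/N$.

Now consider the following efficient test. Run $L$ on the first $n$ draws to get $h$, let $Z$ be the average of $(-1)^{h(x)+y}$ over the last $\lambda$ draws $(x,y)$, and accept with probability $|Z|$. For either distribution $\cD$, conditioned on the setup and on $h$, the variable $Z$ has mean $\corr(h,\cD)$ and variance at most $1/\lambda$. So the acceptance probability is within $\lambda^{-1/2}$ of $\E|\corr(h,\cD)|$. This expectation therefore differs by $o(1)$ between the two experiments. In the real one, accuracy gives $\corr(h,\Dreal)\ge1-2\alpha$ with probability at least $1-\beta$.
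\end{proof}

\paragraph{Withholding one example.} From now on we work only in the simulation. Draw $S\sim\Dsim^n$, an independent uniform tag $v$, and a key $k\gets\KeyGen(\msk,g_v)$. For a hypothesis $h$, define
\[
p_h(t)=\Pr\big[h(X(v,k,t))=1\big],
\]
where the probability is over the ciphertext and proof in $X(v,k,t)$ only. Since labels under $\Dsim$ are uniform,
\begin{equation}\label{eq:gap}
\corr(h,\Dsim)=\E_{v,k}\big[p_h(N)-p_h(0)\big].
\end{equation}
Name the tags in $S$ so that $u_1\le\dots\le u_n$, breaking ties by position and without reordering $S$. Let $S_i$ be $S$ with the example corresponding to $u_i$ replaced by $(0^d,0)$. Put $t_0=0$, $t_i=u_i$ for $0<i<n$, and $t_n=N$, and define
\[
\varphi_i(h)=|p_h(t_i)-p_h(t_{i-1})|\in[0,1].
\]

\begin{lemma}\label{lem:step}
The sum $\sum_{i=1}^n\E\,\varphi_i(L(S_i))$ is negligible. The expectations are over the setup, $S$, $v$, $k$ and the coins of $L$.
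\end{lemma}

\begin{proof}
Choose $i\in[n]$ uniformly and let $h\gets L(S_i)$. For $a,b\in\{0,1\}$, consider the experiment that draws $X(v,k,t_{i-a})$ and $X(v,k,t_{i-b})$ with independent coins, and accepts if $h$ outputs $1$ on both. It accepts with probability
\[
A_{ab}=\E\big[p_h(t_{i-a})\,p_h(t_{i-b})\big].
\]
A static adversary against functional encryption can run this experiment. It samples $i$, the tags, the labels, $\com$, $\crs$ and $\tau$ itself. It then requests keys for $g_v$ and for $g_{u_j}$ with $j\neq i$, the ciphertexts of the $n-1$ retained examples, and encryptions of $(v,t_{i-a})$ and $(v,t_{i-b})$. Only these last two messages depend on $(a,b)$.

The adversary gives up if two of $u_1,\dots,u_n$ coincide, which has probability at most $n^2/N$. Otherwise each requested circuit takes the same value on $(v,t_{i-1})$ and on $(v,t_i)$:
\begin{itemize}
\item $g_v$ is $0$ on both;
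\item for $j<i$, we have $u_j\le t_{i-1}\le t_i$;
\item for $j>i$, we have $u_j>t_i\ge t_{i-1}$.
\end{itemize}
By static security, any two of the $A_{ab}$ differ negligibly. Hence
\[
\big(\E\,\varphi_i(h)\big)^2\le\E\big[\varphi_i(h)^2\big]=A_{00}-2A_{01}+A_{11}
\]
is negligible. The sum in the lemma equals $n\cdot\E\,\varphi_i(h)$.
\end{proof}

\paragraph{What privacy implies.} It remains to put each withheld example back.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Once the setup, $S$, $v$ and $k$ are fixed, $\varphi_i$ is a fixed function of the hypothesis, and $S$ and $S_i$ are fixed datasets differing in at most one entry. So we may apply~\eqref{eq:dp} and then average. With $h\gets L(S)$,
\begin{align*}
(1-\beta)(1-2\alpha)-o(1)
&\le\E\,|p_h(N)-p_h(0)| &&\text{by Lemma~\ref{lem:acc} and~\eqref{eq:gap}}\\
&\le\sum_{i=1}^n\E\,\varphi_i(L(S)) &&\text{by the triangle inequality}\\
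&\le e^\eps\sum_{i=1}^n\E\,\varphi_i(L(S_i))+n\delta &&\text{by~\eqref{eq:dp}}\\
&\le o(1)+n\delta &&\text{by Lemma~\ref{lem:step}.}\qedhere
\end{align*}
\end{proof}

\section{Obtaining the Cryptographic Tools}\label{sec:crypto}

The tools of Section~\ref{sec:tools} are those from which \citet{BCD24} start building their encryption scheme, and we obtain them from the same general results. Functional encryption gives private-key encryption, hence one-way functions~\citep{IL89}, and hence pseudorandom functions~\citep{HILL99,GGM86}. Perfect binding and perfect correctness come from derandomization.

\begin{theorem}[\citealp{BOV07,BV22}]\label{thm:derand}
Suppose that one-way functions exist and that some function computable in deterministic time $2^{O(\ell)}$ on $\ell$-bit inputs requires nondeterministic circuits of size $2^{\Omega(\ell)}$. Then perfectly binding non-interactive commitments exist. Moreover, a cryptographic scheme that errs with negligible probability on each input and is secure under parallel repetition can be made perfectly correct.
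\end{theorem}

Statically secure functional encryption is secure under parallel repetition, by a hybrid argument over the independent copies. We can now conclude with Theorem~7.5 of \citet{BCD24} (arXiv numbering), with the polynomial mistake bound improved to $1$.

\begin{theorem}\label{thm:main}
Suppose that there exist
\begin{enumerate}
\item[(a)] private-key functional encryption for polynomial-size circuits,
\item[(b)] perfectly sound non-interactive zero-knowledge proofs for $\mathsf{NP}$, and
\item[(c)] a function computable in time $2^{O(\ell)}$ that requires nondeterministic circuits of size $2^{\Omega(\ell)}$.
\end{enumerate}
Then some class of efficiently computable concepts has a polynomial-time online learner with mistake bound $1$, but has no polynomial-time PAC learner that is $(1/4,1/4)$-accurate and $(1,\frac1{4n})$-differentially private, where $n$ is the learner's sample size.
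\end{theorem}

\begin{proof}
By the discussion above, the tools of Section~\ref{sec:tools} exist, so $\Hint$ is defined. Theorem~\ref{thm:online} gives the online learner. By Theorem~\ref{thm:hard}, a private learner as in the statement would give $\frac14\ge\frac34\cdot\frac12-o(1)$, which fails for large $\lambda$.
\end{proof}

For constructions of (a) and (b), see \citet{JLS21} and \citet{GOS12}. The next remark is not needed for Theorem~\ref{thm:main}.

\begin{remark}\label{rem:drop}
Assumption (c) and Theorem~\ref{thm:derand} can be avoided. Let the commitment and encryption schemes depend on a public uniform string $z$. Call $z$ \emph{good} if binding is perfect and decryption is perfectly correct for the circuits $g_u$. It suffices that all but a negligible fraction of strings are good. Indeed, include $z$ in $\params$ and in $\Phi$, and keep only the concepts with good $z$. Section~\ref{sec:online} is unchanged. In Section~\ref{sec:hard}, draw $z$ uniformly in both setups. The real target lies outside the class with negligible probability, which the $o(1)$ in Lemma~\ref{lem:acc} absorbs.

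The commitment of \citet{Naor91}, built from any one-way function, has this form. For encryption we follow \citet{DNR04}. First reduce the error to $2^{-8\lambda}$ by taking a majority over $O(\lambda)$ independent copies. Then run $\Setup$, $\KeyGen$ and $\Enc$ on coins $G(s_1)\oplus z_1$, $G(s_2)\oplus z_2$ and $G(s_3)\oplus z_3$, respectively. Here $G$ is a pseudorandom generator, each call uses a fresh $\lambda$-bit seed, and $z_1,z_2,z_3$ are disjoint blocks of $z$. Pseudorandomness preserves security. For fixed seeds, the coins are uniform over the choice of $z$. A union bound over the at most $2^{6\lambda+1}$ tuples $(s_1,s_2,s_3,u,v,t)$ shows that at most a $2^{1-2\lambda}$ fraction of strings $z$ admit any decryption error.
\end{remark}

\section{Conclusion}

The proof suggests two questions.
\begin{itemize}
\item Can the zero-knowledge proofs be removed? Their only role is to protect the online learner from malformed examples.
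\item Do one-way functions suffice for the separation? They do for private query release~\citep{KMUW18}, where the reduction needs only a bounded number of ciphertexts. Here every training example contains one.
\end{itemize}

\end{document}
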